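# Outcomes missing at random in cluster-randomized trials: double robustness beyond restricted missingness, complete-data precision, and clusters of any size

Claude

*Autonomous unpublished manuscript*

**Summary.** Doubly-robust methods for cluster-randomized trials (CRTs) usually assume restricted missingness at random, under which a participant's response cannot depend on the outcomes observed for other participants. Classical missingness at random (MAR) allows such dependence, but its general theory relies on fully observed clusters, which are exponentially rare when clusters are large. We extend the double-robustness theorem of Wang, Li and Wang (2024) to classical MAR within blocks of any size, up to the whole cluster, assuming positivity only for individuals. Blocks of size one give their estimator. When blocks are large and responses arise sequentially in an unrecorded order, one correct working model makes the estimator asymptotically equivalent to the estimator with no missing outcomes. The main tool is a finite-sample bound for a likelihood-based choice between imputation and weighting. We also show that every exactly doubly-robust estimating function can give an inconsistent estimator once the cluster size is logarithmic in the number of clusters.

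**Key words:** Cluster-randomized trial; double robustness; EM algorithm; nonmonotone missingness; oracle inequality.

## 1. Introduction

In a cluster-randomized trial (CRT), the outcomes of one cluster are often collected by the same staff from people who know each other. Staff may pursue the remaining participants harder after seeing poor results, and participants may lose interest after hearing how their peers fared. Missingness then depends on outcomes already observed. Such data are missing at random (MAR), but they violate *restricted* MAR (rMAR), which makes each response independent of all outcomes in the cluster given treatment and covariates.

Most doubly-robust methods for CRTs assume rMAR (Prague et al., 2016). Theorem 1 of Wang, Li and Wang (2024), hereafter WLW, gives asymptotic normality under rMAR when either an outcome model or a missingness model is correct. Zeng et al. (2025) allow dependence on earlier outcomes when the order of collection is recorded. Without a recorded order, the available doubly-robust construction comes from the general theory of coarsened data (Robins et al., 1994; van der Laan and Robins, 2003; Tsiatis, 2006). It assumes that the probability of a complete record is bounded away from zero. Here a record is a cluster, and with 50 members and 20% independent nonresponse that probability is about $1.4\times10^{-5}$.

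We prove the conclusion of WLW's Theorem 1 under classical MAR, with no recorded order and no bound on cluster size (Theorem 1). To do so, we (i) construct weights that need only individual-level positivity, (ii) split any disagreement between imputation and weighting into evidence against each working model, and (iii) bound the error of choosing between them in finite samples (Theorem 2).

Two further results explain the gain. In large clusters, the missing outcomes cost nothing asymptotically, even if one model is wrong (Corollary 1). Averaging a doubly-robust estimating function, as the existing methods do, cannot achieve this in general (Proposition 2). All proofs are in the Supplementary Material.

## 2. Notation and assumptions

There are $m$ clusters. Cluster $i$ has $N_i$ members, a binary treatment $A_i$ and observed baseline information $\mathbf B_i$. As in WLW, $\mathbf B_i$ contains $N_i$, the covariate missingness indicators and the observed covariate values, so covariates may be missing not at random.

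Each cluster is partitioned into *blocks* determined by $\mathbf B_i$. A block may be one person, a household, a classroom or the whole cluster. For a block $G$, let $Y_G$ be its outcome vector, $\bar Y_G$ its average outcome, and $R_G\subseteq G$ the set of members whose outcome is observed. We drop the subscript $G$ when it is clear, and write $y_r$ for the coordinates of $y$ in $r$. The observed data of cluster $i$ are denoted by $\mathbf O_i$.

In blocks with two or more members, outcomes lie in a set $\mathcal Y\subseteq[0,1]$. Given $(A_i,\mathbf B_i)$, they have a joint density $p_G$ with respect to the product of a reference probability measure on $\mathcal Y$. This covers binary, ordinal and bounded continuous outcomes. Outcomes in singleton blocks need not be bounded.

Let $w_G\ge0$ be weights determined by $\mathbf B_i$ that sum to one in each cluster, and put $\bar Y_i=\sum_Gw_G\bar Y_G$. The estimand is
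$$\Delta=f(\mu_1,\mu_0),\qquad \mu_a=E[\bar Y_i\mid A_i=a],$$
where $f$ sets the effect scale. The weights $w_G=|G|/N_i$ give the cluster-average treatment effect.

**Assumption 1 (Super-population).** The clusters are independent and identically distributed. Their distribution may change with $m$.

**Assumption 2 (Cluster randomization).** $A_i$ is independent of $\mathbf B_i$, and $\pi_a=P(A_i=a)$ is a known constant in $(0,1)$.

**Assumption 3 (MAR within blocks).** For each block, the mechanism $\kappa_G(r\mid y)=P(R_G=r\mid Y_G=y,A_i,\mathbf B_i)$ is a probability distribution over $r\subseteq G$ for every $y$, and it depends on $y$ only through $y_r$.

**Assumption 4 (Individual-level positivity).** For a known constant $\epsilon\in(0,1)$, each block is known to satisfy one of the following.

1. For all $y$, $r$ and $j\notin r$, we have $\kappa(r\cup\{j\}\mid y)\ge\epsilon\{\kappa(r\cup\{j\}\mid y)+\kappa(r\mid y)\}$.
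2. The members are approached one at a time, once each. The choice of the next member, and that member's response probability, may depend on everything obtained so far and on an unobserved variable independent of the outcomes. The response probability is always at least $\epsilon$. The order is not recorded.

We set $V_G=1/(4\epsilon^2)$ in case 1 and $V_G=1/(4\epsilon^2|G|)$ in case 2.

Dependence between the blocks of a cluster is unrestricted. For singleton blocks, Assumptions 3 and 4 follow from the rMAR assumption of WLW. With one block per cluster, Assumption 3 is classical MAR. Assumption 4(1) says that each member responds with probability at least $\epsilon$ given the rest of the block, and it admits mechanisms with no sequential description. Assumption 4(2) is a version of the randomized monotone processes of Robins and Gill (1997). It includes response models with cluster random effects.

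The difference between MAR and rMAR matters even without covariates. Suppose two members share a Bernoulli$(1/2)$ outcome. One of them, chosen at random, responds first. The other responds with probability $1$ if the outcome is $1$, and with probability $1/2$ otherwise. With saturated working models, the WLW estimator of the mean tends to $4/7$.

Our first result shows that weighting does not need complete blocks.

**Proposition 1.** *A mechanism satisfying Assumptions 3 and 4 has $\kappa(G\mid y)\ge\epsilon^{|G|}$. It also determines a statistic $h(r,y_r)\in[0,1/\epsilon]$, given in Supplementary Material C.1, such that*
$$\sum_r\kappa(r\mid y)\exp[\lambda\{h(r,y_r)-\bar y\}]\le\exp(\lambda^2V_G/2)\quad\text{for all }y\text{ and all }\lambda\in\mathbb R.\tag{1}$$

## 3. Doubly-robust estimation under classical missingness at random

We specify an outcome model $p_G(y\mid A_i,\mathbf B_i;\theta_Y)$ and a missingness model $\kappa_G(r\mid y,A_i,\mathbf B_i;\theta_R)$. Every working mechanism must satisfy Assumptions 3 and 4. For a singleton block, the outcome model need only specify the mean. The estimator $\hat\theta$ of $\theta=(\theta_Y,\theta_R)$ solves $\sum_i\psi(\mathbf O_i;\theta)=0$, and $\theta^*$ solves the population equation. A model is *correct* if it agrees with the truth at $\theta^*$ in every block.

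A working pair $(p,\kappa)$ defines two operators,
$$(\mathsf Pu)(r,y_r)=E_p[u(Y)\mid Y_r=y_r],\qquad(\mathsf Kz)(y)=\sum_r\kappa(r\mid y)z(r,y_r).$$
Choose positive integers $n_m\to\infty$ with $n_m^2=o(\log m)$. A block is *small* if $|G|\le n_m$ and *large* otherwise.

For a small block we use the score from coarsened-data theory,
$$U_G(\theta)=\{\mathsf P(\mathsf{KP})^{-1}\bar y\}(R,Y_R).\tag{2}$$
For a singleton, (2) is the usual augmented inverse probability weighted score.

For the large blocks, split the clusters at random into two folds of nearly equal size. Let $\hat p_G,\hat\kappa_G$ be fitted on the opposite fold, with operators $\hat{\mathsf P},\hat{\mathsf K}$. The fits give two substitutes for $\bar Y_G$: the imputation $\hat g=\hat{\mathsf P}\bar y$, and the statistic $\hat h$ that Proposition 1 assigns to $\hat\kappa$. For a set $\mathcal I$ of clusters in one fold, write
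$$\langle x\rangle=\sum_{i\in\mathcal I}\ \sum_{\text{large }G\text{ in cluster }i}w_Gx_G,\qquad v=\langle V\rangle.$$
We estimate the complete-data total $T(\mathcal I)=\langle\bar Y\rangle$ by $\hat T(\mathcal I)=0$ if $v=0$, and otherwise as follows.

1. Compute $Z=\langle\hat h-\hat g\rangle/\sqrt v$. Round $Z$ toward zero to an integer $\hat k$, and set $\lambda=\hat k/\sqrt v$.
2. In each large block, regard $e=\exp\{\lambda(\hat h-\hat g)-\lambda^2V_G/2\}$ as a function of $(r,y_r)$. With $J_G=m|G|$ and $u_0\equiv1$, define
$$u_{t+1}=u_t\,\hat{\mathsf K}\Big(\frac{e}{\hat{\mathsf P}u_t}\Big),\qquad Q^Y=\frac1{J_G}\sum_{t=0}^{J_G-1}\hat{\mathsf P}u_t,\qquad Q^R=\frac e{Q^Y}.\tag{3}$$
3. Evaluate $Q^Y$ and $Q^R$ at the observed data. Set $\hat T(\mathcal I)=\langle\hat h\rangle$ if $\langle\log Q^Y\rangle>\langle\log Q^R\rangle$, and $\hat T(\mathcal I)=\langle\hat g\rangle$ otherwise.

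A large $\langle\log e\rangle$ shows that the two fits cannot both be right. The EM iteration (3) factors this evidence. The factor $Q^Y$ is valid evidence against the outcome fit whatever the true mechanism is. The factor $Q^R$ plays the same role for the missingness fit, up to an error of order $1/J_G$.

Finally, let $\eta_i(a;\theta)$ be the mean of $\bar Y_i$ under the outcome model at treatment $a$, and define
$$D_i(a,\theta,l)=\frac{I\{A_i=a\}}{\pi_a}\Big\{\sum_{\text{small }G}w_GU_G(\theta)+l-\eta_i(a;\theta)\Big\}+\eta_i(a;\theta).$$
With $\mathcal I_{a1},\mathcal I_{a2}$ the clusters of arm $a$ in the two folds, the estimator is
$$\hat\mu_a=\frac1m\sum_{i=1}^mD_i(a,\hat\theta,0)+\frac{\hat T(\mathcal I_{a1})+\hat T(\mathcal I_{a2})}{m\pi_a},\qquad\hat\Delta=f(\hat\mu_1,\hat\mu_0).$$
Supplementary Material A defines its influence function $\phi$, the variance $\sigma_m^2=\operatorname{Var}(\phi)$, and the estimator $\widehat{\operatorname{Var}}(\hat\Delta)$.

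**Theorem 1.** *Assume Assumptions 1–4 and the regularity conditions in Supplementary Material B. Suppose that the distribution of $N_i$ does not depend on $m$, or that all large blocks satisfy Assumption 4(2). If either the outcome model or the missingness model is correct, then $m\widehat{\operatorname{Var}}(\hat\Delta)/\sigma_m^2\to1$ in probability and*
$$\{\widehat{\operatorname{Var}}(\hat\Delta)\}^{-1/2}(\hat\Delta-\Delta)\xrightarrow{d}N(0,1).$$

When all blocks are singletons, $\hat\Delta$ and $\widehat{\operatorname{Var}}(\hat\Delta)$ are exactly the estimator and sandwich variance of WLW, and the conclusion is that of their Theorem 1. With one block per cluster, the same conclusion holds under classical MAR. The first alternative in the theorem is the asymptotic setting of WLW and permits unbounded $N_i$. The second also permits cluster sizes that grow with $m$.

### 3.1 Key considerations for precision

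#### 3.1.1 Recovering the complete-data variance

**Corollary 1.** *Assume the conditions of Theorem 1.*

1. *Always $\sigma_m=m^{o(1)}$. If block sizes are bounded, or if both models are correct, then $\sigma_m=O(1)$.*
2. *If all blocks are large, then $\sigma_m=O(1)$ and*
$$\hat\mu_a=\frac1m\sum_{i=1}^m\Big[\frac{I\{A_i=a\}}{\pi_a}\{\bar Y_i-\eta_i(a;\theta^*)\}+\eta_i(a;\theta^*)\Big]+o_p(m^{-1/2}).$$

The leading term in part 2 is the covariate-adjusted estimator from a trial with no missing outcomes. If $\eta_i$ is the true conditional mean, it attains the efficiency bound for that trial (Hahn, 1998). Part 2 is available whenever the smallest block size diverges, however slowly, because $n_m$ can be chosen below it.

There is a gain even under rMAR. Consider an arm without covariates, in which responses are independent Bernoulli$(\xi_i)$ and outcomes are independent Bernoulli$(\vartheta_i)$, given independent cluster effects $\xi_i\ge\epsilon$ and $\vartheta_i$. As $N_i\to\infty$, the centered WLW cluster score with the true nuisance functions tends to $\xi_i(\vartheta_i-\mu_a)/E\xi_i$. Its variance is the complete-data variance multiplied by $E\xi_i^2/(E\xi_i)^2$. Corollary 1 removes this factor.

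#### 3.1.2 Estimating the nuisance functions by arbitrary methods

The large-block step does not need parametric fits. Define
$$\ell^Y_G=\log\frac{p_R(Y_R)}{\hat p_R(Y_R)},\qquad\ell^R_G=\log\frac{\kappa(R\mid Y)}{\hat\kappa(R\mid Y)},\qquad\ell^0_G=\log\frac{p(Y)}{\hat p(Y)},$$
where $p,\kappa$ are the true density and mechanism, and $p_r$ is the marginal density of $Y_r$. Let $E_*$ denote expectation given the training fold and all $(A_i,\mathbf B_i)$. The $E_*$-means of these three variables are Kullback–Leibler divergences.

**Theorem 2.** *Assume Assumptions 1, 3 and 4. Let $\hat p_G>0$ and $\hat\kappa_G$ be any fits from the training fold, with $\hat\kappa_G$ satisfying Assumptions 3 and 4. Let $\mathcal I$ be a subset of the other fold determined by the conditioning variables. Put $d_Y=E_*\langle\ell^Y\rangle$ and $d_R=E_*\langle\ell^R+\ell^0/J\rangle$. Then, for all sample sizes and block sizes,*
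$$E_*\{\hat T(\mathcal I)-T(\mathcal I)\}^2\le48\,v\,\{5+\min(d_Y,d_R)\}.$$

The bound depends on the better of the two fits, and the other need not converge. The term $\ell^0/J$ is the cost of stopping (3). Its contribution to $d_R$ is bounded if $E_*\ell^0_G=O(|G|)$.

For clusters that form one block of size $n$ under Assumption 4(2), a bounded $\min(d_Y,d_R)$ gives $(\hat T-T)/m=O_p\{(mn)^{-1/2}\}$. This order is optimal. If all outcomes and responses are independent Bernoulli$(1/2)$ and $\epsilon=1/2$, the expected conditional variance of $T$ given the observed data is $v/8$.

Theorem 2 also gives a rate in the case left out of Theorem 1, namely growing blocks that satisfy only Assumption 4(1).

**Corollary 2.** *Take $n_m=1$. Assume Assumptions 1–4 and parts 1–3 of Assumption 5 in Supplementary Material B. If one model is correct and its risk $\delta_m$, defined there, is $O_p(1/m)$, then $\hat\Delta-\Delta=O_p(m^{-1/2})$ for arbitrary block sizes.*

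## 4. Limits of doubly-robust estimating functions

It is natural to ask whether (2), or some other doubly-robust score, could be used for all blocks. The answer is no, even for data missing completely at random. Write $E_{p,\kappa}$ for expectation under outcome law $p$ and mechanism $\kappa$.

**Proposition 2.** *Consider $m$ clusters in one arm, each a single block of even size $n\ge64\log m$. Outcomes are independent Bernoulli$(3/4)$, and the working mechanism $\hat\kappa\equiv2^{-n}$ is correct. There is a working outcome law $\hat p$, giving probability at least $32^{-n}$ to each binary vector, with the following property. Suppose that $U(r,y_r)$ satisfies*

- *$E_{p,\hat\kappa}U=E_p\bar Y$ for every $p$, and*
- *$E_{\hat p,\kappa}U=E_{\hat p}\bar Y$ for every $\kappa$ obeying Assumptions 3 and 4(1) with $\epsilon=1/4$.*

*Then the average of $U$ over the clusters converges in probability to $1/2$, although the true mean is $3/4$.*

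Such a score is unbiased, but only through events too rare to occur in the trial. With the same two working models, Theorem 2 has $d_R\le\log32$. Hence $\hat T/m$ is within $O_p\{(mn)^{-1/2}\}$ of the complete-data average.

## 5. Discussion

The closest result is Theorem 1 of WLW, whose estimand, handling of covariates and treatment augmentation we keep. Park and Kang (2021) use within-cluster dependence to gain precision in clusters of bounded size. Fang, Zhao and Li (2026) augment each member separately and note that this does not generally attain the efficiency bound. Two-stage targeted estimation (Balzer et al., 2023) also recovers cluster means, but, as WLW point out, it needs cluster sizes to grow faster than $m$. Sun and Tchetgen Tchetgen (2018), Berrett (2024) and Xu et al. (2025) study nonmonotone missingness with a fixed number of variables.

Several ingredients come from earlier work. The score (2) and its double robustness belong to the coarsened-data theory cited in Section 1. Gill, van der Laan and Robins (1997) proved that every observed-data law on a finite space has an MAR factorization. Lemma 2 is an approximate, constructive form of their result, using the self-consistency iteration of Turnbull (1976). Our contribution is to use this factorization to obtain double robustness with constants free of the block size. Choosing estimators by tests follows Birgé (2006), and split likelihood ratios appear in Wasserman et al. (2020). The Gaussian mixture bound in C.4 is standard (de la Peña et al., 2004). Averaging over an unrecorded order is due to Murthy (1957), and response probabilities given all other indicators are used by Malinsky et al. (2022).

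The results have limitations. In blocks with more than one member, outcomes must be bounded and the working models describe joint distributions. Larger blocks therefore allow more kinds of missingness but demand more modeling. With one model wrong and block sizes in the intermediate range, we prove only $\sigma_m=m^{o(1)}$. For growing blocks under Assumption 4(1) alone, we prove the root-$m$ rate but not normality. Finally, one step of (3) generally takes time exponential in $|G|$. For binary outcomes and working models symmetric in the members, it involves only counts and takes $O(|G|^3)$ operations once $\hat\kappa$ and $\hat h$ are tabulated. We have not studied the estimator numerically.

# Supplementary Material

## A. Variance estimator

Write $\mathbb P_m$ for the average over clusters and $L_i=\sum_{\text{large }G}w_G\bar Y_G$. Let $H=E\,\partial_\theta\psi(\mathbf O_i;\theta^*)$, and let $(f_1',f_0')$ be the gradient of $f$ at $(\mu_1,\mu_0)$. Define
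$$\phi_{ia}=D_i(a,\theta^*,L_i)-\mu_a-E\{\partial_\theta D_i(a,\theta^*,0)\}H^{-1}\psi(\mathbf O_i;\theta^*),\qquad\phi_i=\sum_af_a'\phi_{ia}.$$
To obtain $\hat\phi_i$, replace $(\theta^*,\mu_1,\mu_0)$ by their estimates, expectations by $\mathbb P_m$, and $L_i$ by $\hat L_i=\hat T(\{i\})$. Then $\widehat{\operatorname{Var}}(\hat\Delta)=m^{-1}\mathbb P_m\hat\phi^2$.

## B. Regularity conditions

Let $\nu_m=E\sum_{\text{large }G}w_GV_G$. The two alternatives in Theorem 1 give $\nu_m\le P(N_i>n_m)/(4\epsilon^2)$ and $\nu_m\le1/(4\epsilon^2n_m)$, respectively. In both cases $\nu_m\to0$.

Let $\delta_m$ be the expectation of $\sum_{\text{large }G}w_G\ell_G$ for a new cluster, given the training fold. Here $\ell=\ell^Y$ if the outcome model is the correct one, and $\ell=\ell^R$ if the missingness model is.

**Assumption 5.** The dimension of $\theta$ is fixed. For a constant $C\ge1$ free of $m$, the following hold, where $\Theta_0$ is the ball of radius $1/C$ about $\theta^*$.

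1. We have $\|H^{-1}\|\le C$, and $\hat\theta-\theta^*=o_p(1)$ for the full-sample and fold-specific solutions. On $\Theta_0$, the functions $\psi$, $\eta_i(a;\cdot)$ and $\sum_{|G|=1}w_GU_G$ are twice continuously differentiable. They and their first two derivatives are bounded by some $F_i\ge1$ with $EF_i^4\le C$.
2. In a block of size $n\ge2$, the true density is at most $C^n$. The fitted densities, and the working densities on $\Theta_0$, lie in $[C^{-n},C^n]$. On $\Theta_0$, the working density and mechanism are twice continuously differentiable in the supremum norm, with derivatives bounded by $C^n$.
3. Within distance $1/C$ of $(\mu_1,\mu_0)$, the first two derivatives of $f$ are bounded by $C$. Also $\sigma_m^2\ge1/C$.
4. For each fold, $m\nu_m\delta_m=o_p(1)$.

Since $\nu_m\to0$, part 4 is weaker than the parametric rate $\delta_m=O_p(1/m)$. We give two sufficient conditions. In both, suppose that the correct model's divergence in block $G$ is at most $C|G|\|\theta-\theta^*\|^2$.

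First, if $EN_i$ is bounded, as in WLW, part 1 gives $\delta_m=O_p(1/m)$ for the plug-in fit.

Second, for growing clusters one may use a progressive mixture (Yang, 2000). Take $M$ candidate values of $\theta$ and $m'$ training clusters. Let $x_{kG}$ be the observed value of $p_R(Y_R)$, or of $\kappa(R\mid Y)$, under candidate $k$. Let $\rho_t(k)$ be proportional to the product of $x_{kG}^{w_G}$ over the large blocks of the first $t$ clusters. The fit is the mixture of the candidates with weights $m'^{-1}\sum_{t=0}^{m'-1}\rho_t$. Mixtures preserve Assumptions 3 and 4 and the density bounds. In cluster $t+1$, Hölder's inequality gives
$$\sum_Gw_G\log\sum_k\rho_t(k)x_{kG}\ \ge\ \log\sum_k\rho_t(k)\prod_Gx_{kG}^{w_G}.$$
The right side telescopes over $t$ to at least the best candidate's weighted log-likelihood minus $\log M$. Taking expectations and using convexity, $E\delta_m$ is at most the best candidate's risk plus $(\log M)/m'$. If the parameter set is bounded and $EN_i\le m^C$, a grid with $\log M=O(\log m)$ gives $\delta_m=O_p(m^{-1}\log m)$. Part 4 then holds whenever $\nu_m\log m\to0$.

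## C. Proofs

We repeatedly use the following consequence of MAR. For an outcome law $p$ with operator $\mathsf P$, and any mechanism $\kappa'$ satisfying Assumption 3,
$$E_{p,\kappa'}[u(Y)\mid R,Y_R]=(\mathsf Pu)(R,Y_R).\tag{4}$$
Indeed, $\kappa'(r\mid y)$ cancels from the conditional density of the missing coordinates.

### C.1 Proof of Proposition 1

Let $n=|G|$. Under Assumption 4(1), $\kappa(r\mid y)\le\{(1-\epsilon)/\epsilon\}^{n-|r|}\kappa(G\mid y)$. Summing over $r$ gives $\kappa(G\mid y)\ge\epsilon^n$. Define
$$h(r,y_r)=\frac1n\sum_{j\in r}y_j\Big\{1+\frac{\kappa(r\setminus\{j\}\mid y)}{\kappa(r\mid y)}\Big\}.$$
Set $h=0$ if $\kappa(r\mid y)=0$, in which case the numerators also vanish. By Assumption 3, $h$ depends on $y$ only through $y_r$. By Assumption 4(1), it lies in $[0,1/\epsilon]$. For each $j$, we have $\sum_{r\ni j}\{\kappa(r\mid y)+\kappa(r\setminus\{j\}\mid y)\}=1$. Thus $h$ has conditional mean $\bar y$, and Hoeffding's lemma gives (1).

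Under Assumption 4(2), the bound on $\kappa(G\mid y)$ is immediate. Let $j_t$ be the member approached at step $t$, let $q_t\ge\epsilon$ be the response probability, and let $b_t$ indicate response. Put $h'=n^{-1}\sum_tb_ty_{j_t}/q_t\in[0,1/\epsilon]$. Given $Y=y$ and the unobserved variable,
$$h'-\bar y=\frac1n\sum_{t=1}^ny_{j_t}(b_t/q_t-1)$$
is a sum of martingale differences. Given the past and $j_t$, each has range at most $1/(n\epsilon)$. Applying Hoeffding's lemma $n$ times proves the exponential bound for $h'$. On $\{R=r\}$, the joint law of the unobserved variable and the order depends on $y$ only through $y_r$, and so does $h'$. Hence $h=E[h'\mid R,Y]$ is a function of $(R,Y_R)$. Jensen's inequality gives (1). ∎

### C.2 Small blocks

**Lemma 1.** *Under Assumption 5(2), in a block of size $n\ge2$ and for $\theta\in\Theta_0$, the operator $\mathsf{KP}$ is invertible on the bounded measurable functions. The score $U_G$ and its first two derivatives are bounded by $C_1^{n^2}$, where $C_1$ is free of $m$ and $n$. For every block, $E[U_G(\theta)\mid A_i,\mathbf B_i]=E[\bar Y_G\mid A_i,\mathbf B_i]$ if either working model equals the truth at $\theta$.*

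*Proof.* In this proof $p,\kappa$ denote the working models. Let $u$ be bounded with $\|\mathsf{KP}u\|_\infty\le1$, and write $u_r=E_p[u\mid Y_r]$. Put $\alpha_{-1}=0$ and
$$\alpha_k=\max_{|s|\le k}\ \sup_{y_s}E_p[u^2\mid y_s]^{1/2}.$$
Fix $s$ and $y_s$, and let $\beta=E_p[u^2\mid y_s]^{1/2}$. Then
$$\sum_rE_p[\kappa(r\mid Y)u_ru\mid y_s]=E_p[u\,\mathsf{KP}u\mid y_s]\le\beta.$$
If $r\supseteq s$, the summand equals $E_p[\kappa(r\mid Y)u_r^2\mid y_s]\ge0$. For $r=G$ it is at least $\epsilon^n\beta^2$.

If $r\not\supseteq s$, the density of $Y_{r\setminus s}$ given $y_s$ is at most $C^{4n}$ times its density given $y_{r\cap s}$. Therefore
$$E_p[u_r^2\mid y_s]\le C^{4n}E_p[u^2\mid y_{r\cap s}]\le C^{4n}\alpha_{|s|-1}^2.$$
By the Cauchy–Schwarz inequality, $\alpha_k\le\epsilon^{-n}(1+2^nC^{2n}\alpha_{k-1})$. It follows that $\|u\|_\infty=\alpha_n\le C_2^{n^2}$ for a constant $C_2$.

The same bound holds for $(1-t)I+t\,\mathsf{KP}$ with $t\in[0,1]$, since this operator corresponds to an MAR mechanism with complete-block probability at least $\epsilon^n$. Along a segment of operators that is uniformly bounded below, invertibility extends by a Neumann series in steps of fixed length. Starting from $t=0$, we conclude that $\mathsf{KP}$ is invertible.

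The first two derivatives of $\mathsf P$ and $\mathsf K$ have operator norm at most $C_3^n$. The rule $\partial M^{-1}=-M^{-1}(\partial M)M^{-1}$ now gives the derivative bounds.

Finally, let $u=(\mathsf{KP})^{-1}\bar y$. If the mechanism is correct, then $E[U_G\mid Y]=\mathsf{KP}u=\bar Y$. If the outcome law is correct, (4) shows that $U_G$ has mean $E_pu$ under every MAR mechanism. Under the working mechanism this mean is $E_p\bar Y$. For a singleton with working mean $\eta$ and working response probability $q$, we have $U_G=\eta+I\{R=G\}(Y-\eta)/q$, and the claim is direct. ∎

### C.3 Factoring the evidence

For nonnegative $z$, a change of measure gives
$$E_*[z(R,Y_R)\exp(-\ell^Y)]\le E_{\hat p,\kappa}z,\quad E_*[z(R,Y)\exp(-\ell^R)]\le E_{p,\hat\kappa}z,\quad E_*[z(Y)\exp(-\ell^0)]\le E_{\hat p}z.\tag{5}$$

**Lemma 2.** *For every fixed $\lambda$ and every large block, with $J=J_G$,*
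$$E_*\exp\{\tfrac12(\log Q^Y-\ell^Y)\}\le1,\qquad E_*\exp\{\tfrac12(\log Q^R-\ell^R-\ell^0/J)\}\le1.$$

*Proof.* By (4), $\hat h-\hat g=E_{\hat p,\hat\kappa}[\hat h-\bar Y\mid R,Y_R]$. Jensen's inequality and (1) give $E_{\hat p,\hat\kappa}\,e\le1$. The function $e$ is bounded above and away from zero, so by induction each $u_t$ is too. Using (4) again,
$$E_{\hat p}u_{t+1}=E_{\hat p,\hat\kappa}\big[u_t(Y)\,e/\hat{\mathsf P}u_t\big]=E_{\hat p,\hat\kappa}\,e\le1.$$

Applying (4) with the *true* mechanism gives $E_{\hat p,\kappa}Q^Y=J^{-1}\sum_{t<J}E_{\hat p}u_t\le1$. The first claim follows from (5) and Jensen's inequality.

For the second claim, the inequality of arithmetic and geometric means gives $Q^R\le\prod_{t<J}(e/\hat{\mathsf P}u_t)^{1/J}$. By Hölder's inequality, for every $y$,
$$\hat{\mathsf K}Q^R\le\prod_{t<J}\big\{\hat{\mathsf K}(e/\hat{\mathsf P}u_t)\big\}^{1/J}=\prod_{t<J}(u_{t+1}/u_t)^{1/J}=u_J^{1/J}.$$
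Set $x_1=\log Q^R-\ell^R-J^{-1}\log u_J(Y)$ and $x_2=\log u_J(Y)-\ell^0$. By (5), $E_*\exp(x_1)\le1$ and $E_*\exp(x_2)\le1$. The exponent in the second claim is $x_1/2+x_2/(2J)$, which is a convex combination of $x_1$, $x_2$ and $0$. Convexity of the exponential completes the proof. ∎

### C.4 Proof of Theorem 2

We prove the bound with $d=d_Y$ and with $d=d_R$ separately. In each case we may assume $d<\infty$.

*Step 1: combining blocks.* Convexity within clusters and independence between clusters show that
$$E_*\exp(x_G)\le1\text{ for all }G\quad\Longrightarrow\quad E_*\exp\langle x\rangle\le1.\tag{6}$$
No independence between the blocks of a cluster is needed.

For $\ell$ equal to $\ell^Y$, $\ell^R$ or $\ell^0/J$, (5) and Jensen's inequality give $E_*\exp(-\ell_G)\le1$. By (6), the negative part of $\langle\ell\rangle$ has mean at most one. Hence
$$E_*\langle\ell\rangle_+\le E_*\langle\ell\rangle+1.\tag{7}$$

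Next, suppose that $E_*\exp(\lambda x_G-\lambda^2V_G/2-\ell_G)\le1$ for all $\lambda$ and $G$. Apply (6) and integrate over $\lambda\sim N(0,1/v)$ to obtain $E_*\exp\{\langle x\rangle^2/(4v)-\langle\ell\rangle\}\le\sqrt2$. By Jensen's inequality,
$$E_*\langle x\rangle^2\le v\,(4E_*\langle\ell\rangle+2).\tag{8}$$

*Step 2: the error of each candidate.* By (1) and (5), inequality (8) applies to $(x,\ell)=(\hat h-\bar Y,\ell^R)$. Thus $E_*\langle\hat h-\bar Y\rangle^2\le v(4d_R+2)$.

Let $h$ be the statistic of Proposition 1 for the true mechanism. Then (8) applies to $(h-\bar Y,0)$. By (4), $h-\hat g=E_{\hat p,\kappa}[h-\bar Y\mid R,Y_R]$. Jensen's inequality, (1) and (5) therefore show that (8) also applies to $(h-\hat g,\ell^Y)$. Hence $E_*\langle\hat g-\bar Y\rangle^2\le8v(d_Y+1)$.

In both cases, the candidate associated with $d$ has mean squared error at most $8v(d+1)$.

*Step 3: the cost of selecting the other candidate.* Let $(Q,\Lambda)=(Q^Y,\langle\ell^Y\rangle)$ when $d=d_Y$, and $(Q,\Lambda)=(Q^R,\langle\ell^R+\ell^0/J\rangle)$ when $d=d_R$. By (7), $E_*\Lambda_+\le d+2$. Write $Q_k$ for $Q$ computed at $\lambda=k/\sqrt v$, and put
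$$X=\sup_{k\in\mathbb Z}\{\langle\log Q_k\rangle-\Lambda-k^2/8\}.$$
Lemma 2 and (6) give $E_*\exp(X/2)\le\sum_k\exp(-k^2/16)<8.1$. Thus $E_*X_+\le2\log9.1<4.5$.

At the selected $\lambda$,
$$\langle\log Q^Y\rangle+\langle\log Q^R\rangle=\hat kZ-\hat k^2/2\ge\hat k^2/2.$$
Let $\mathcal E$ be the event that the candidate associated with $d$ is not selected. On $\mathcal E$, the selection rule forces $\langle\log Q_{\hat k}\rangle\ge\hat k^2/4$, and so $\hat k^2\le8(X_++\Lambda_+)$. Since $Z^2\le2+2\hat k^2$,
$$E_*[Z^2I_{\mathcal E}]\le2+16(4.5+d+2)=106+16d.$$
The two candidates differ by $\sqrt v\,Z$. Combining this with Step 2,
$$E_*(\hat T-T)^2\le16v(d+1)+2v(106+16d)\le48v(5+d).\qquad∎$$

### C.5 Proof of Theorem 1 and the corollaries

*Step 1: replacing the large blocks by complete data.* Compute $v$ and $d$ over a whole fold, where $d$ corresponds to the correct model. Both are sums of nonnegative cluster terms $v_i$ and $d_i$. Assumption 5(2) gives $\ell^0_G\le2|G|\log C$, so $E_*\langle\ell^0/J\rangle\le2\log C$. By Markov's inequality, $v=O_p(m\nu_m)$ and $d=O_p(1+m\delta_m)$. Hence $v(5+d)=o_p(m)$, and Theorem 2 yields
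$$\hat\mu_a=\mathbb P_mD(a,\hat\theta,L)+o_p(m^{-1/2}).\tag{9}$$

Now apply Theorem 2 to each single cluster. By the Cauchy–Schwarz inequality, over a fold,
$$\sum_iE_*|\hat L_i-L_i|\le\sum_i\{48v_i(5+d_i)\}^{1/2}\le\{48v(5m+d)\}^{1/2}=o_p(m).$$
Since $|\hat L_i-L_i|\le1/\epsilon$, this gives
$$\mathbb P_m(\hat L-L)^2=o_p(1).\tag{10}$$

*Step 2: linearization.* Lemma 1 and Assumption 2 give $ED_i(a,\theta^*,L_i)=\mu_a$. By Lemma 1 and Assumption 5(1), $D_i(a,\theta,L_i)$ and its first two derivatives are bounded on $\Theta_0$ by $c_mF_i$, where $c_m=O(C_1^{n_m^2})=m^{o(1)}$.

A second-order expansion of $\mathbb P_m\psi(\hat\theta)=0$, with $\mathbb P_m\partial_\theta\psi(\theta^*)=H+O_p(m^{-1/2})$, gives
$$\hat\theta-\theta^*=-H^{-1}\mathbb P_m\psi(\theta^*)+O_p(1/m).$$
Expanding (9) gives $\hat\mu_a-\mu_a=\mathbb P_m\phi_a+O_p(c_m/m)+o_p(m^{-1/2})$. The quadratic remainder in the expansion of $f$ is $O_p(c_m^2/m)$. Therefore
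$$\hat\Delta-\Delta=\mathbb P_m\phi+o_p(m^{-1/2}).$$
We have $E\phi^4=O(c_m^4)=o(m)$ and $\sigma_m^2\ge1/C$. Lyapunov's theorem gives $\sqrt m(\hat\Delta-\Delta)/\sigma_m\xrightarrow{d}N(0,1)$.

*Step 3: variance estimation.* Chebyshev's inequality gives $\mathbb P_m\phi^2/\sigma_m^2\to1$ in probability. Each finite-dimensional quantity substituted in $\hat\phi$ has error $O_p(c_mm^{-1/2})$. The envelope bounds and (10) then give
$$\{\mathbb P_m(\hat\phi-\phi)^2\}^{1/2}=O_p(c_m^2m^{-1/2})+o_p(1)=o_p(1).$$
Thus $\mathbb P_m\hat\phi^2/\sigma_m^2\to1$ in probability, and Slutsky's theorem proves Theorem 1. ∎

*Proof of Corollary 1.* We have $\sigma_m=O(c_m)$, and $c_m$ can be taken bounded when block sizes are bounded.

Suppose both models are correct. By Lemma 1, $ED_i(a,\theta,L_i)$ is unchanged when either $\theta_Y$ or $\theta_R$ alone moves away from its true value. Its derivative at $\theta^*$ is therefore zero. In a small block of size at least two, put $u=(\mathsf{KP})^{-1}\bar y$. Given $(A_i,\mathbf B_i)$, (4) implies
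$$E[(h-U_G)U_G]=E[(h-U_G)u(Y)]=0,$$
because both $h$ and $U_G$ have conditional mean $\bar Y$ given $Y$. Hence $EU_G^2\le Eh^2\le\epsilon^{-2}$, and $\sigma_m=O(1)$.

If all blocks are large, then $L_i=\bar Y_i$ and $c_m$ can be taken bounded. Assumption 2 gives $E\partial_\theta D_i=0$, so part 2 follows from Step 2. ∎

*Proof of Corollary 2.* Here $\nu_m\le1/(4\epsilon^2)$ and $d=O_p(1)$, so (9) holds with remainder $O_p(m^{-1/2})$. Step 2 applies with bounded $c_m$. ∎

### C.6 Proof of Proposition 2

Call a binary vector *balanced* if it has $n/2$ ones. Let $\hat p$ be the mixture that puts weight $1-16^{-n}$ on the uniform law over balanced vectors and weight $16^{-n}$ on the uniform law over $\{0,1\}^n$. Write $E_0=E_{\hat p,\hat\kappa}$.

Define $U'=\tfrac12+2^nI\{R=G\}(\bar Y-\tfrac12)$ and $z=U'-U$. The first condition on $U$, applied to point masses, gives $\hat{\mathsf K}z=0$. For small $t>0$, the mechanism $\hat\kappa(1+tz)$ therefore satisfies Assumptions 3 and 4(1) with $\epsilon=1/4$. The second condition then gives $E_0[zU]=0$. Since also $E_0z=0$,
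$$E_0(U-\tfrac12)^2\le E_0(U'-\tfrac12)^2=2^nE_{\hat p}(\bar Y-\tfrac12)^2\le8^{-n}/4.$$

An observation with at most $n/2$ observed ones and at most $n/2$ observed zeros extends to a balanced vector. Its probability under $(\hat p,\hat\kappa)$ is at least $4^{-n}/2$. Hence $|U-\tfrac12|\le2^{-n/2}$ at every such observation.

Under the true distribution, the two counts are Binomial$(n,3/8)$ and Binomial$(n,1/8)$. By Hoeffding's inequality, each exceeds $n/2$ with probability at most $\exp(-n/32)\le m^{-2}$. With probability at least $1-2/m$, all $m$ values of $U$ are therefore within $2^{-n/2}$ of $1/2$. ∎
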